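# A Two-Bit Threshold for the Entropy Created by Confidence-Based Remasking

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-confidence remasking, a standard decoding rule for diffusion language models (DLMs), cannot increase entropy when tokens are independent. We determine how much entropy it can create when they are dependent, assuming an exact denoiser and one token per step. For long blocks and large vocabularies, the answer has a sharp threshold at two bits of total data entropy. If a sequence of $L$ tokens from a vocabulary of size $V$ has entropy $h<2$ and is decoded as one block, the output entropy is at most $9\log V+4/(2-h)$, whatever $L$ is. For $V\ge6$, any entropy budget above $2+1/(V-4)$ admits data whose output entropy is $(1-o(1))L\log(V-3)$ as the block length grows. We compute the limiting worst case for every $h\ne2$ and every ratio of block length to sequence length. At a fixed block length $B$, we show that a sequence of data probability $q$ is generated with probability at least $q^{\lfloor(B+1)^2/4\rfloor}$, and that this exponent is optimal. For long sequences at fixed $B$, the worst-case entropy per token approaches its maximum exponentially in $h$, at a rate given by a one-block variational formula.

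## 1 Introduction

DLMs are often decoded by proposing a token at every masked position and keeping the most confident proposal (Chang et al., 2022; Nie et al., 2025). Zhang et al. (2026) identified this rule as the cause of the low entropy of DLM text. They proved that, with an exact denoiser and independent tokens, the output has no more entropy than the data. They left the relaxation of these assumptions to future work.

Without independence, a confident token may lead to an uncertain continuation, so some increase is to be expected. Their theorem might still survive in a weaker form, with a multiplicative factor or an additive error. We ask for the best such statement: *if the data have entropy at most $h$, how large can the output entropy be?*

For long blocks, a guarantee survives below two bits and essentially none survives above. With 512 tokens decoded as one block and a vocabulary of size $2^{15}$, every distribution with at most 1.9 bits of entropy yields at most 175 bits of output entropy. Some distribution with less than 2.4 bits yields more than 5,600.

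Our contributions, all for an exact denoiser, are as follows:

- We bound the output entropy for every data distribution with less than two bits of entropy, with no assumption on its dependence structure. We construct data with slightly more than two bits whose output, under long blocks and a large vocabulary, has nearly maximal entropy. Both results also cover dynamic low-confidence remasking with confidence threshold at least $3/4$ (§4).
- For low-confidence remasking, we find the exact worst case in the limit of long blocks and large vocabularies. It jumps at two bits (§4).
- At a fixed block length $B$, we find the optimal power of the data probability that bounds the output probability from below. It is $B$ for independent tokens and $\lfloor(B+1)^2/4\rfloor$ in general. We also characterize the rate at which the worst-case entropy approaches its maximum (§5).

## 2 Related work

**Entropy under confidence-based decoding.** Zhang et al. (2026) prove their theorem by showing that selection reweights each token by a nondecreasing function of its confidence. We use this observation in Lemma 2. Han (2026) extends their majorization step to several commits per step, still for product distributions. Jeon et al. (2026) prove exponential suppression of non-top choices for i.i.d. tokens and for sequences that differ at every position. The repeated tokens in our constructions use their second mechanism. Fang et al. (2026) cap the output entropy under the assumption that every commit is highly confident. None of these results bounds output entropy by data entropy for general dependent data.

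**Bias of DLM samplers.** Hayakawa et al. (2026) show that the MaskGIT sampler implicitly lowers the temperature, whereas choosing one position before sampling its token is exact. Webb et al. (2026) study the error from committing dependent positions together. For parallel schedules that do not inspect sampled values, Han (2026) bounds the probability of avoiding an end token by a power of its data probability. Our Theorem 4 also compares marginal with joint probabilities, but for a rule that does inspect the samples.

**Sharpening in autoregressive models.** Mattei and Loureiro (2026) give a two-token example in which lowering the temperature raises the sequence entropy, because the favored first token has the more uncertain continuation. Our examples build on this effect. To our knowledge, the threshold and the matching bounds below are new.

## 3 Preliminaries

### 3.1 Diffusion language models

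Let $p$ be a distribution on sequences of $L$ tokens from $\{0,\dots,V-1\}$, with $V\ge2$. Superscripts index positions. A *state* $s$ assigns tokens to some positions and leaves the others masked. We write $p(s)$ for the probability of agreeing with $s$, and $p_s$ for the conditional law of the whole sequence. The denoiser is *exact*: it returns the marginals of $p_s$.

The sequence is divided into blocks of length $B$, where $B$ divides $L$. The *active* block is the first one with a masked position. At each step, every masked position of that block independently proposes a token from its marginal, at temperature one. The *confidence* of a proposal is its marginal probability. We study two rules:

- **Low-confidence remasking** commits the most confident proposal, with ties going to the leftmost position. Its output law is $p_{\rm lcr}$.
- **Dynamic low-confidence remasking** also commits every proposal with confidence above $\tau$. Its output law is $p_{\rm dlcr}$. We always assume $\tau\in[3/4,1]$, and $\tau=1$ recovers the first rule. If it reaches a state of probability zero, the denoiser may behave arbitrarily.

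This is the setting of Theorem 1 of Zhang et al. (2026) without independence. Their experiments use $\tau=0.9$.

### 3.2 Metrics

Logarithms are base two. The entropy $H(p)$ and the cross-entropy $H(q,p)=\mathbb E_q\log(1/p)$ refer to whole sequences and are **not** divided by $L$. We abbreviate $H(p_s)$ to $H_s$ and write $H_b$ for binary entropy. Our main quantity is

$$M(h)=\sup\{H(p_{\rm lcr}):H(p)\le h\}\le L\log V.$$

The function $\psi_\theta(\lambda)=H_b(\lambda)+\theta\lambda$ is concave on $[0,1]$, with endpoint values $0$ and $\theta$. For $0\le h<\theta$, the equation $\psi_\theta(\lambda)=h$ therefore has a unique solution $\lambda_\theta(h)$, and

$$\psi_\theta(\lambda)\le h\iff\lambda\le\lambda_\theta(h).\tag{1}$$

This solution is continuous in $(\theta,h)$. As $h$ increases from $0$ to $2$, $\lambda_2(h)$ increases from $0$ to $1/2$.

## 4 Analyses for long blocks

### 4.1 Results

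**Theorem 1 (Informal).** *If $H(p)\le h<2$ and $B=L$, then*

$$H(p_{\rm lcr})\le H(p_{\rm lcr},p)\le 9\log V+\frac4{2-h}.$$

*For other block lengths, the leading term of the bound is $\lambda_2(h)(L-B)\log V$. The entropy of the dynamic rule obeys the same bounds up to an additive $O(\log B)$.*

**Theorem 2 (Informal).** *Fix $V\ge6$ and $h>2+1/(V-4)$. As $B\to\infty$, however slowly compared with $L$, there are data of entropy at most $h$ on which both rules have output entropy $(1-o(1))L\log(V-3)$ or more.*

**Theorem 3 (Informal).** *Let $B\to\infty$ with $B/L\to\beta$, and then let $V\to\infty$. Then*

$$\frac{M(h)}{L\log V}\longrightarrow\begin{cases}(1-\beta)\,\lambda_2(h),&0<h<2,\\ 1,&h>2.\end{cases}$$

The limit thus jumps from $0$ to $1$ when the sequence is one block, and from $1/2$ to $1$ when there are many blocks. Appendix A gives the full statements and proofs.

### 4.2 Understanding the threshold

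The distribution $(\frac12,\frac14,\frac18,\dots)$ has two bits of entropy. View it as a series of decisions to stop or continue. If continuing is made slightly more likely and each decision is written at many positions, the decoder almost always continues. After $O(\log L)$ decisions it reaches a region so rare in the data that we can fill it with noise at almost no cost in data entropy.

No cheaper construction exists. Discarding outcomes that are each no likelier than the retained event removes at least two bits of entropy per unit of discarded mass. Below two bits, such a step cannot raise the remaining entropy. The remaining entropy can rise only when the sample misses the most probable completion at every masked position of the block. This is likely only near the end of a block, which explains the factor $1-\beta$.

Zhang et al. (2026) certify entropy reduction by measuring that $H(p_{\rm lcr},p)$ lies below $H(p)$. In our examples this inequality fails by nearly $L\log V$ or more. Their fix of resampling the selected position restores $p$ exactly, so the same selection bias causes both their decrease and our increase.

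## 5 Analyses for a fixed block length

A fixed block length limits how strongly any sequence can be suppressed. Put $\kappa_B=\lfloor(B+1)^2/4\rfloor$.

**Theorem 4 (Informal).** *Every distribution $p$ and sequence $x$ satisfy $p_{\rm lcr}(x)\ge p(x)^{\kappa_B}$. The exponent is optimal for every $B$. For independent tokens, the optimal exponent is $B$.*

The two factors of $B$ have different sources. Half of a block can repeat a rare decision, so that all copies must propose it together. The other half can delay its commitment, so that they must do so again and again.

This lower bound prevents $M(h)/(L\log V)$ from tending to $1$ at any finite $h$. To describe the gap, define

$$\alpha=\sup_w\frac{\mathrm{KL}(w\,\|\,w_{\rm lcr})}{H(w)},$$

where $w$ ranges over distributions on one block with $H(w)>0$.

**Theorem 5 (Informal).** *Fix $B\ge2$ and $V$. As $L\to\infty$ and then $h\to\infty$,*

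$$1-\frac{M(h)}{L\log V}=2^{-(\alpha+o(1))h}.$$

*Moreover $B-1\le\alpha\le\kappa_B-1$, and $\alpha=\Omega(B^2/\log B)$ when $V\ge B$.*

For $B=2$ this gives $\alpha=1$ exactly. So even with blocks of two tokens, a constant amount of data entropy can produce 99% of the maximum output entropy on long sequences. In the construction, the data run a sequential probability ratio test (Wald, 1945) on their own prefix, and turn to noise if the prefix does not look like an unbiased sample. Appendix B gives the full statements and proofs.

## 6 Conclusion and discussion

For long blocks and large vocabularies, two bits is exactly the point at which low data entropy stops constraining low-confidence remasking. Below it, a guarantee holds under arbitrary dependence. Above it, even a perfect denoiser can produce almost pure noise. An explanation of the entropy reduction seen in language must therefore use more than the entropy of the data. It must also control the continuations that follow confident but collectively unlikely choices.

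## 7 Limitation and future work

Our results assume an exact denoiser, temperature one, and a target of one token per step. The examples are synthetic and do not contradict measurements on natural text. For a fixed vocabulary, we locate the threshold only between $2$ and $2+1/(V-4)$. Theorems 3–5 are stated only for the non-dynamic rule. Our bounds on $\alpha$ for $V\ge B$ differ by a factor of order $\log B$.

## References

- H. Chang, H. Zhang, L. Jiang, C. Liu, W. T. Freeman. MaskGIT: Masked generative image transformer. CVPR, 2022.
- L. Fang et al. Locally confident, globally stuck: The quality-exploration dilemma in diffusion language models. arXiv:2604.00375, 2026.
- Z. Han. Sampler drift and learning error in self-distilled masked diffusion language models. arXiv:2611.39463, 2026.
- S. Hayakawa, Y. Takida, M. Imaizumi, H. Wakaki, Y. Mitsufuji. Demystifying MaskGIT sampler and beyond: Adaptive order selection in masked diffusion. TMLR, 2026.
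- M. Hellman, J. Raviv. Probability of error, equivocation, and the Chernoff bound. IEEE Transactions on Information Theory, 1970.
- M. Jeon, D. Jeon, B. Kim, M. Kim, A. No. Low-confidence remasking traps flexibility. arXiv:2609.34509, 2026.
- P.-A. Mattei, B. Loureiro. The well-tempered classifier: Some elementary properties of temperature scaling. arXiv:2602.14862, 2026.
- S. Nie et al. Large language diffusion models. arXiv:2502.09992, 2025.
- A. Wald. Sequential tests of statistical hypotheses. Annals of Mathematical Statistics, 1945.
- R. Webb, A. Shidani, A. Bizeul, D. Busbridge. Limits of confidence in diffusion. arXiv:2609.20581, 2026.
- Z. Zhang, C. Liang, X. Chen, M. Gu, M. Luo, J. Zhang, T. He. Differences in text generated by diffusion and autoregressive language models. arXiv:2605.12522, 2026.

## Appendix A. Proofs for long blocks

### A.1 Proof of the upper bound

**Theorem 1.** *Let $H(p)\le h<\theta<2$. For all $B,L,V$,*

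$$H(p_{\rm lcr})\le H(p_{\rm lcr},p)\le R:=\bigl(\lambda_\theta(h)(L-B)+9\bigr)\log V+\frac4{2-\theta},$$

*and $H(p_{\rm dlcr})\le R+9\log B+11$.*

For $B=L$, letting $\theta\downarrow h$ gives the bound in §4.1.

Call an event $E$ *dominant* at $s$ if $p_s(E)\ge p_s(x)$ for every sequence $x\notin E$.

**Lemma 1.** *If $E$ is dominant at $s$ and $C=p_s(E)$, then*

$$H(p_s(\cdot\mid E))\le H_s-(1/C-1)(2-H_s).$$

*Proof.* Merge $E$ into one outcome. The resulting distribution $q$ has largest mass $C$, and $H_s=H(q)+C\,H(p_s(\cdot\mid E))$.

We have $H(q)\ge2(1-C)$, an inequality of Hellman and Raviv (1970). Indeed, for $C\ge1/2$, concavity gives $H(q)\ge H_b(C)\ge2(1-C)$. For $C\le1/2$, we have $H(q)\ge\log(1/C)\ge2(1-C)$. Substituting and rearranging proves the lemma. ∎

Suppose now that $H_s<2$, and let $x_*$ be a most probable sequence under $p_s$. Then $p_s(x_*)\ge2^{-H_s}>1/4$. Consequently:

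$$\text{every token of confidence above }\tau\text{ agrees with }x_*.\tag{2}$$

**Lemma 2.** *If $H_s<2$, one step of either rule is a mixture of moves of the following form. Fix a set $S$ of masked positions and a dominant event $E$ determined by $X^S$. Draw $X\sim p_s(\cdot\mid E)$ and reveal $X^S$.*

*Proof.* Condition on the set $S$ of committed positions.

**Case 1: $S=\{i\}$.** Let $q$ be the marginal at $i$. Token $v$ is committed with probability proportional to $q(v)\,g(q(v))$. Here $g(c)$ is the probability that all other proposals have confidence at most $\tau$ and lose to a proposal of confidence $c$ at $i$.

The function $g$ is nonnegative and nondecreasing. On the positive values of $q$, it is therefore a nonnegative combination of indicators $\mathbf 1[c\ge t]$, with $t$ among those values. Hence the committed token follows a mixture of the laws of $X^i$ given $E_t=\{q(X^i)\ge t\}$. Each $E_t$ is dominant, because $x\notin E_t$ implies $p_s(x)\le q(x^i)<t\le p_s(E_t)$.

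**Case 2: $|S|>1$.** All committed tokens have confidence above $\tau$, so they agree with $x_*$ by (2). Take $E=\{X^S=x_*^S\}$. It contains $x_*$ and is thus dominant. ∎

*Proof of Theorem 1.* Stop the decoder at the first state with $H_s\ge\theta$, and call this an *exit*. If there is no exit, stop at the complete sequence. Let $\sigma$ be the stopping state.

Consider a state $s$ before stopping and one move from Lemma 2. Let $C=p_s(E)$, and let $\pi$ be the law of the next state $s'$. Since $E$ is determined by the revealed tokens, $\pi(s')=p(s')/(C\,p(s))$. The chain rule and Lemma 1 give

$$H(\pi)+\mathbb E_\pi H_{s'}\le H_s-(1/C-1)(2-H_s)\le H_s.\tag{3}$$

**Step 1: the exit probability.** Set $f(u)=\lambda_\theta(u)$ for $u<\theta$, and $f(u)=1$ otherwise. Then $\psi_\theta(f(u))\le u$ for all $u\ge0$.

Draw $s'\sim\pi$ and then a bit with mean $f(H_{s'})$. The bit has overall mean $\bar\lambda=\mathbb E_\pi f(H_{s'})$, and its entropy is at most the joint entropy of $s'$ and the bit. Thus

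$$\psi_\theta(\bar\lambda)\le H(\pi)+\mathbb E_\pi\psi_\theta(f(H_{s'}))\le H(\pi)+\mathbb E_\pi H_{s'}\le H_s.$$

By (1), $\bar\lambda\le f(H_s)$. So $f(H_s)$ is a nonnegative supermartingale until stopping, and

$$\Pr(\text{exit})\le\lambda_\theta(h).\tag{4}$$

**Step 2: the probability of the stopping state.** Put $A=2/(2-\theta)\ge1$. Since $H_s<\theta$,

$$\log(1/C)\le2(1/C-1)\le A(1/C-1)(2-H_s).$$

Also $\mathbb E_\pi\log(p(s)/p(s'))=H(\pi)+\log(1/C)$. Together with (3), this shows that $\log(1/p(s))+AH_s$ is a supermartingale until stopping. Hence

$$\mathbb E\Bigl[\log\frac1{p(\sigma)}+H_\sigma\Bigr]\le Ah\le\frac4{2-\theta}.\tag{5}$$

**Step 3: the time of an exit.** Suppose that some position proposes its token of $x_*$. If one token is committed, its confidence is at least $p_s(x_*)$. If several are committed, they agree with $x_*$. In both cases the committed tokens define a dominant event, so $H_{s'}\le H_s$ by Lemma 1 and there is no exit.

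A step with $m$ masked positions in the active block therefore exits with probability at most $(3/4)^m$. Let $U$ be the set of positions of the first block that are masked in $\sigma$. Each value of $m$ occurs at most once in that block, and the step leaves at most $m-1$ of its positions masked. Thus

$$\mathbb E|U|\le\sum_{m\ge1}(m-1)(3/4)^m=9.\tag{6}$$

**Step 4: low-confidence remasking.** Let $Y$ be the output. At any state, the committed token is at least as confident as the leftmost proposal. Its expected negative log-confidence is therefore at most $\log V$.

The confidences of the tokens committed after $\sigma$ multiply to $p(Y)/p(\sigma)$. There are at most $|U|+(L-B)\mathbf 1_{\rm exit}$ such tokens. Now (4)–(6) give $H(p_{\rm lcr},p)\le R$, and Gibbs' inequality gives $H(p_{\rm lcr})\le H(p_{\rm lcr},p)$.

**Step 5: the dynamic rule.** Let $Y'$ be a most probable completion of $\sigma$. Then $\log(1/p(Y'))\le\log(1/p(\sigma))+H_\sigma$. By (5) and Gibbs' inequality, $H(Y')\le4/(2-\theta)$.

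The output $Y$ is determined by $Y'$, the exit indicator, the list $((i,Y^i))_{i\in U}$, and, in case of exit, its last $L-B$ tokens. Apply Gibbs' inequality with the weights $2^{-k-1}(BV)^{-k}$ on lists of length $k$. By (6), the list has entropy at most $10+9\log(BV)$. The indicator contributes at most $1$, and the last tokens at most $\lambda_\theta(h)(L-B)\log V$. Summing proves the claim. ∎

### A.2 Proof of the lower bound

**Theorem 2.** *Fix $V\ge6$ and $h>2+1/(V-4)$. For any sequence of pairs $(B,L)$ with $B\to\infty$, there are distributions $p$ with $H(p)\le h$ such that, for every $\tau\in[3/4,1]$,*

$$H(p_{\rm dlcr})\ge(1-o(1))\,L\log(V-3).$$

**Construction.** Put $d=V-3$. Divide the first $\ell$ positions into consecutive groups $G_1,\dots,G_n$, each contained in one block and of size at least $K$. Call the remaining positions the *tail*. Choose

$$\delta_1\ge\dots\ge\delta_n>0,\qquad 1/\delta_1>2+1/(d-1).\tag{7}$$

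Draw $T\in\{1,\dots,n,\infty\}$ with $\Pr(T=j\mid T\ge j)=\delta_j$.

- If $T=j$, write $0$ on $G_1,\dots,G_{j-1}$. At every later position, write the symbol in $\{1,\dots,d\}$ congruent to $j$ modulo $d$.
- If $T=\infty$, write $0$ on all groups. Continue through the tail by a random walk on $\mathbb Z_V$ with independent steps uniform on $D=\mathbb Z_V\setminus\{0,1,3\}$.

**Lemma 3.** *This distribution satisfies*

$$H(p)\le\sum_{j=1}^n\Pr(T\ge j)+\Pr(T=\infty)(L-\ell)\log V,$$

$$H(p_{\rm dlcr})\ge\Bigl(1-\sum_{j=1}^n\delta_j^K\Bigr)(L-\ell)\log d.$$

*Proof.* Each decision to stop or continue costs at most one bit, which gives the first inequality.

For the second, call a proposal *good* if it is a zero in a group, and *bad* otherwise. Say that the decoder is at *level* $j$ if it has committed only good proposals and the last group touched is $G_{j-1}$. It starts at level $1$. At level $j$, we have $p_s=p(\cdot\mid T\ge j)$.

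**Bad proposals have low confidence.** Fix a level $j\le n$. The probabilities $\pi_t=\Pr(T=t\mid T\ge j)$ are nonincreasing for $j\le t\le n$. Consider their sum over one residue class modulo $d$. The first term is at most $\delta_j$. Each later term $\pi_t$ is at most the average of $\pi_{t-d+1},\dots,\pi_t$, and these windows are disjoint subsets of $\{j+1,\dots,n\}$.

Given $T=\infty$, each tail token has probability at most $1/d$. Every bad proposal thus has confidence at most

$$\delta_j+(1-\delta_j)/d.$$

By (7), this is less than $1-\delta_j$. It is also at most $2/3<\tau$.

**Passing the groups.** If some position of $G_1,\dots,G_{j-1}$ is masked, the first such position proposes zero with confidence one. Only good proposals are then committed.

Otherwise, $G_j$ is fully masked and lies in the active block. With probability at least $1-\delta_j^K$, one of its positions proposes zero, with confidence $1-\delta_j$. Again only good proposals are committed, and the level increases. This second situation arises at most once per level. So the decoder reaches level $n+1$ with probability at least $1-\sum_j\delta_j^K$.

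**Decoding the tail.** At level $n+1$, the remaining zeros in the groups are committed first.

No reflection $y\mapsto z-y$ preserves $\{0,1,3\}$. Such a reflection cannot fix both $0$ and $1$, so it would fix one element and swap the other two. This forces $V$ to divide $4$, $1$ or $5$.

It follows that $|D\cap(z-D)|<d$ for all $z$. After two or more steps of the walk, every value therefore has probability below $1/d$. The first masked position always proposes with confidence exactly $1/d<\tau$, so it alone is committed. The tail is thus an exact sample of the walk, with entropy $(L-\ell)\log d$. Conditioning on whether level $n+1$ is reached proves the second inequality. ∎

*Proof of Theorem 2.* Choose $\delta$ with $2+1/(V-4)<1/\delta<h$, and set

$$K=\min(B,\lceil\log L\rceil),\qquad n=\lceil(\log L)^3\rceil,\qquad\delta_j=\delta\min\bigl(1,\sqrt{K/j}\bigr).$$

Split every block into intervals with lengths between $K$ and $2K$, and use the first $n$ as groups. Then $\ell\le2Kn=o(L)$. For $K\ge4$,

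$$\sum_j\delta_j^K\le\delta^K\Bigl(K+\sum_{j>K}K^2/j^2\Bigr)\le2K\delta^K\to0.$$

For $j\le n$ we have $\Pr(T>j)\le e^{-\delta\sqrt j}$. Hence $L\Pr(T=\infty)\to0$. By dominated convergence, $\sum_{j\le n}\Pr(T\ge j)\to\sum_{j\ge1}(1-\delta)^{j-1}=1/\delta<h$. Lemma 3 now gives both claims for all large $B$. ∎

**Remark.** The proof of Lemma 3 works for any way of breaking ties. For the example in §1, take $L=512$, $V=2^{15}$, $B\in\{8,32,512\}$, and 14 groups of size 8 with all $\delta_j=0.499$. Then

$$H(p)\le\frac1{0.499}+6000\cdot0.501^{14}<2.4,\qquad H(p_{\rm dlcr})\ge\Bigl(1-\frac{14}{256}\Bigr)400\log32765>5600.$$

### A.3 Proof of the limiting worst case

**Theorem 3.** *Fix $h>0$ with $h\neq2$, and a sequence of pairs $(B,L)$ with $B\to\infty$ and $B/L\to\beta$. For each $V$, take the lower and upper limits of $M(h)/(L\log V)$ along this sequence. As $V\to\infty$, both tend to $(1-\beta)\lambda_2(h)$ if $h<2$, and to $1$ if $h>2$.*

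*Proof.* For $h>2$, apply Theorem 2 with $\tau=1$. For $h<2$, the upper bound follows from Theorem 1 by letting $\theta\uparrow2$ after $L\to\infty$. This also settles $\beta=1$.

Suppose $h<2$ and $\beta<1$. Fix $0<\lambda<\lambda_2(h)$, and choose $h'>2$ with $H_b(\lambda)+\lambda h'\le h$. For large $V$, Theorem 2 gives a distribution $p'$ on $L-B$ positions with $H(p')\le h'$.

Let the first block consist of a Bernoulli($\lambda$) bit and $B-1$ zeros. If the bit is $0$, fill the other blocks with zeros. If it is $1$, draw them from $p'$. The resulting entropy is at most $h$.

The decoder commits the $B-1$ certain tokens first and then samples the bit without competition. Its output entropy is therefore at least

$$\lambda H(p'_{\rm lcr})\ge(1-o(1))\lambda(L-B)\log(V-3).$$

Let $V\to\infty$ and then $\lambda\uparrow\lambda_2(h)$. ∎

## Appendix B. Proofs for a fixed block length

The conditional law of an output block, given the earlier blocks, is $w_{\rm lcr}$, where $w$ is the corresponding conditional law under $p$. We use this fact throughout.

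### B.1 Proof of the probability bound

**Theorem 4.** *For all $p$ and $x$, we have $p_{\rm lcr}(x)\ge p(x)^{\kappa_B}$. For product distributions, $p_{\rm lcr}(x)\ge p(x)^B$. For every $B$ and $V\ge2$, neither exponent can be decreased, even if a positive constant factor is allowed.*

*Proof.* Both sides factor over blocks, so assume $L=B$ and $p(x)>0$. Consider the event that every proposal at every step agrees with $x$. On this event the commit order is deterministic. Relabel the positions in that order, and put $r_j=p(x^j\mid x^{<j})$. Then

$$p_{\rm lcr}(x)\ge\prod_{t\le u}p(x^u\mid x^{<t})\ge\prod_{t\le u}\prod_{j=t}^ur_j=\prod_{j=1}^Br_j^{\,j(B+1-j)}\ge p(x)^{\kappa_B}.$$

For a product distribution, the first product equals $\prod_ur_u^u\ge p(x)^B$.

For optimality, fill $a$ positions with copies of one Bernoulli($\varepsilon$) bit, where $\varepsilon<1/3$. Fill the other $B-a$ positions with independent Bernoulli($1/3$) bits. Let $x$ be $1$ on the copies and $0$ elsewhere, so that $p(x)=\varepsilon(2/3)^{B-a}$.

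While all copies are masked, a proposed $0$ at a copy beats every proposal from the other positions, and a proposed $1$ loses to all of them. To generate $x$, all copies must therefore propose $1$ in each of the first $B-a+1$ steps. Hence $p_{\rm lcr}(x)\le\varepsilon^{a(B-a+1)}$.

Let $\varepsilon\to0$. The choice $a=\lfloor(B+1)/2\rfloor$ gives the exponent $\kappa_B$. The choice $a=1$ is a product distribution and gives $B$. ∎

### B.2 Proof of the exponential rate

**Theorem 5.** *Fix $B\ge2$ and $V\ge2$, and put $\Delta_L(h)=1-M(h)/(L\log V)$.*

*(a) For all $h>0$, $\liminf_{L\to\infty}\Delta_L(h)\ge2^{-\alpha h}$.*

*(b) For every $0<\alpha'<\alpha$, there is a constant $c'$ such that $\limsup_{L\to\infty}\Delta_L(h)\le c'2^{-\alpha'h}$ for all $h>0$.*

*(c) We have $B-1\le\alpha\le\kappa_B-1$. If $V\ge B$, then $\alpha\ge(1-o(1))B^2/(54\log B)$ as $B\to\infty$.*

*Proof of (a).* Let $H(p)\le h$. The chain rule over blocks gives $\mathrm{KL}(p\|p_{\rm lcr})\le\alpha H(p)\le\alpha h$.

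The set $F=\{x:p(x)\ge1/L\}$ has at most $L$ elements, and Markov's inequality gives $p(F)\ge1-h/\log L$. By data processing,

$$\alpha h\ge p(F)\log\frac1{p_{\rm lcr}(F)}-H_b(p(F)).$$

Thus $p_{\rm lcr}(F)\ge2^{-\alpha h}-o(1)$, uniformly in $p$. The claim follows from

$$H(p_{\rm lcr})\le1+\log L+(1-p_{\rm lcr}(F))L\log V.$$

*Proof of (b).* Choose $w$ with $\mu:=\mathrm{KL}(w\|w_{\rm lcr})\ge\alpha'H(w)>0$. The decoder never leaves the support of $w$, so by Theorem 4 the laws $w$ and $w_{\rm lcr}$ have the same support. Let $c$ be the maximum of $\log(w/w_{\rm lcr})$ on it, and put $\gamma=\alpha'h-c-1$. We prove the claim with $c'=2^{c+1}$. It is trivial if $\gamma\le0$, so assume $\gamma>0$.

Define $p$ as follows. Draw independent blocks from $w$, and let $Z_j$ be the sum of $\log(w/w_{\rm lcr})$ over the first $j$ blocks. Let $N$ be the first $j$ with $Z_j\ge\gamma$, and put $n=\lfloor\sqrt L\rfloor$. If $N\le n$, fill everything after block $N$ with zeros. Otherwise, fill everything after block $n$ with independent uniform tokens.

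Under $p$, Wald's identity gives $\mu\,\mathbb E\min(N,n)\le\gamma+c$. Hoeffding's inequality gives $\Pr(N>n)=e^{-\Omega(n)}$. For large $L$, therefore,

$$H(p)\le H(w)\frac{\gamma+c}{\mu}+o(1)\le h-\frac1{\alpha'}+o(1)\le h.$$

Under the decoder, the blocks are drawn from $w_{\rm lcr}$ until the test stops. So $2^{Z_j}$, stopped at $\min(N,n)$, is a nonnegative martingale of mean one, and $\Pr(N\le n)\le2^{-\gamma}$. Uniform blocks are decoded uniformly, because all confidences tie and the leftmost proposal wins. Hence

$$H(p_{\rm lcr})\ge(1-2^{-\gamma})(L-nB)\log V,$$

which proves (b).

*Proof of (c).* Theorem 4 gives $H(w,w_{\rm lcr})\le\kappa_BH(w)$, so $\alpha\le\kappa_B-1$. A block of $B$ copies of a Bernoulli($\varepsilon$) bit, with $\varepsilon<1/2$, is decoded as copies of a Bernoulli($\varepsilon^B$) bit. Letting $\varepsilon\to0$ gives $\alpha\ge B-1$.

For the last claim, take $B$ large and put $r=\lfloor B/(3\log B)\rfloor$ and $k=\lceil\log r\rceil$. Divide the block into three parts:

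- $kr$ *index* positions $(l,i)\in[k]\times[r]$;
- $r$ *delay* positions;
- the remaining *payload* positions, of which there are at least $kr$.

For $u\in[r]^k$, let $x_u$ have $1$ at the positions $(l,u_l)$, the symbol $u_1$ at every payload position, and $0$ elsewhere. Let $w$ give mass $\varepsilon$ to each $x_u$. Give mass $(r^{k-1}+1)\varepsilon$ to each of the $r$ strings whose only nonzero entry is a $1$ at a delay position. Put the remaining mass on the zero string. Below, $\varepsilon\to0$ with $B$ fixed.

Consider a run that generates $x_u$, at a state where only zeros have been committed. Before normalization, each nonzero index or payload token has mass at most $r^{k-1}\varepsilon$. It loses to either token at a masked delay position. So all $r$ delay positions must be committed, to zero, before any nonzero token.

Consider one of these $r$ steps. Let $g_l$ be the number of masked index positions $(l,\cdot)$. Exactly $\prod_lg_l$ of the strings $x_{u'}$ remain possible. There are two cases.

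- If $\prod_lg_l\le r^{k-1}$, a zero at any payload position beats a zero at a delay position. All payload positions must then propose nonzero tokens.
- Otherwise, the AM–GM inequality gives $\sum_lg_l\ge kr^{1-1/k}\ge kr/2$. A masked index position has nonzero mass at most $r^{k-1}\varepsilon$, so its zero beats a zero at a delay position. All masked index positions must then propose nonzero tokens.

In either case the step has probability $O(\varepsilon^{kr/2})$. Summing over commit orders gives $w_{\rm lcr}(x_u)=O(\varepsilon^{kr^2/2})$. Therefore

$$H(w,w_{\rm lcr})\ge\frac{kr^2}2\,r^k\varepsilon\log\frac1\varepsilon-O(\varepsilon),\qquad H(w)=(2r^k+r)\,\varepsilon\log\frac1\varepsilon+O(\varepsilon).$$

Since $2r^k+r\le3r^k$, we obtain $\alpha\ge kr^2/6-1=(1-o(1))B^2/(54\log B)$. ∎
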